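\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\im{Im}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{Iterated duality of matrix pencils and Jordan structure at almost every scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A QR factorization of the stacked coefficients of a regular $N\times N$ pencil yields a strictly equivalent pencil, its orthogonal dual. We study what happens when this step is repeated in exact arithmetic. Let $R_k$ be the triangular factor discarded at step $k$, and let $\Sigma_k=(k+1)I-kR_k^*R_k$. We show that the eigenvalues of $\Sigma_k$ converge to the sizes of the Jordan blocks of the pencil, padded with zeros.

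This convergence is not uniform in the pencil, but the appearance of integers is. If $\delta_k$ is the largest distance of an eigenvalue of $\Sigma_k$ from the integers, then $\sum_k\delta_k^2/k\le CN^4\log(2N)$ with $C$ an absolute constant. Moreover, outside a set of steps whose harmonic sum is bounded in terms of $N$ and $\varepsilon$, the $k$th iterate is unitarily equivalent, up to an error $\varepsilon/\sqrt k$, to a weighted Jordan form whose block sizes are read from $\Sigma_k$. We also give sharp bounds on the departure from normality of the iterates and, when the eigenvalues are distinct, on their condition numbers.
\end{abstract}

\section{Introduction}
A matrix pencil $M(\lambda,\mu)=\mu M_0-\lambda M_1$ is a \emph{left dual} of a regular pencil $L(\lambda,\mu)=\mu L_0-\lambda L_1$ of the same size if $M_1L_0=M_0L_1$ and $\m{M_0&M_1}$ has full row rank. Poloni \cite{Pol11} uses this relation to derive linearizations of matrix polynomials from one another. He computes a dual from a QR factorization of $\left[\begin{smallmatrix}L_0\\L_1\end{smallmatrix}\right]$, keeping part of the unitary factor and discarding the triangular one. The result is again a regular pencil, so the step can be repeated. Where does the sequence go, and what do the discarded factors contain?

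Several lines of earlier work are close to this question.
\begin{description}
\item[Dual pencils] \cite{Kub84,KubS81,BenB06,NofP15} The relation goes back to Kublanovskaya, whose $AB$-algorithm iterates it, with bases chosen so as to isolate eigenvalues. It also underlies pencil arithmetic, and its effect on the Kronecker form is completely known. In quiver language it is a reflection functor; see \cite{EnoW09} for the version with inner products. We are concerned with the metric properties of the iterates, which are the same for all orthonormal bases.
\item[Normalizing iterations] \cite{AntPS11,Izu26,Gur04,GarGOW20} Iterated Aluthge transforms of a matrix converge to a normal matrix. So do the flows in a family studied by Izumi, which includes Haagerup's gradient flow. For a fixed input, the asymptotics of such gradient flows are governed by a weight filtration \cite{HaiKKP23}. Operator Sinkhorn scaling plays a similar role for pencils, and its iteration count depends on the input.
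\item[Detection of Jordan structure] \cite{VanD79,ZenL21,BlaW26} Staircase methods and their relatives locate a multiple eigenvalue and then make a sequence of rank decisions. The index of a pencil can also be detected from its response to perturbations.
\end{description}

We prove that the discarded factors count Jordan blocks. From the factor $R_k$ of step $k$, form the Hermitian matrix $\Sigma_k=(k+1)I-kR_k^*R_k$. For every regular pencil, its eigenvalues tend to the block sizes, padded with zeros (Theorem~\ref{thm:limit}). No eigenvalue of the pencil has to be known, and no rank decision is made.

The spectrum of $\Sigma_k$ depends continuously on the pencil and the Jordan structure does not, so this convergence cannot be uniform. Our main result is that a uniform statement holds nevertheless. Step $k$ resolves the pencil at scale $k^{-1/2}$, and the spectrum of $\Sigma_k$ is nearly integer at all scales outside a set of bounded logarithmic measure (Theorem~\ref{thm:integer}). The bound depends only on the size and the tolerance. It does not involve eigenvalue gaps, condition numbers, or the distance to a singular pencil. Outside a similar exceptional set, the integers are the block sizes of a weighted Jordan form that approximates the iterate (Theorem~\ref{thm:structure}). We know of no result of this kind for the iterations listed above.

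We also show that the departure from normality of the $k$th iterate is at most $\sqrt{N(N-1)/(2k)}$ for every regular input (Theorem~\ref{thm:normal}). Sinkhorn scaling has no input-independent rate, even for $N=3$. All results concern regular pencils in exact arithmetic. The convergence is slow, and we do not propose the iteration as a practical replacement for the staircase algorithm.

\section{Basics}
Throughout, $L$ is a regular complex $N\times N$ pencil. Points of the Riemann sphere are unit vectors $z=(\lambda,\mu)$, up to a phase, with the chordal distance $\chi(z,z')=\abs{\lambda\mu'-\mu\lambda'}$. Infinite eigenvalues therefore need no special treatment. Pencils are measured by the Frobenius norm of $\m{L_0&L_1}$. For matrices, $\norm{\cdot}$ is the spectral norm and $\preceq$ is the semidefinite order. Two pencils $L$ and $ULV$, with $U,V$ unitary, are \emph{unitarily equivalent}. A pencil is \emph{normal} if it is unitarily equivalent to a diagonal one.

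An \emph{orthogonal dual} of $L$ is a pencil $M$ such that
\[
 M_1L_0=M_0L_1,\qquad M_0M_0^*+M_1M_1^*=I.
\]
It is unique up to a unitary factor on the left, and it is strictly equivalent to $L$ \cite[Theorem~5]{Pol11}. We set $L^{(0)}=L$ and let $L^{(k+1)}$ be an orthogonal dual of $L^{(k)}$. Define
\[
 R_k=\bigl(L_0^{(k)*}L_0^{(k)}+L_1^{(k)*}L_1^{(k)}\bigr)^{1/2},\qquad \Sigma_k=(k+1)I-kR_k^2 .
\]
We use this positive definite $R_k$ in place of the triangular factor; the two give the same $\Sigma_k$. The pencil $L^{(k)}$ is determined up to unitary equivalence, and $\Sigma_k$ up to unitary similarity.

A \emph{rotation} is a change of the variables $(\lambda,\mu)$ by a matrix in $SU(2)$. It preserves $M_1L_0-M_0L_1$, $\sum_iM_iM_i^*$ and $\sum_iL_i^*L_i$. Hence it commutes with the iteration and leaves $\Sigma_k$ unchanged. We may thus move any given point $z$ to $(0,1)$, so that $L(z)=L_0$, or arrange for $L_1$ to be invertible.

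Let $S_m=\sum_{a=1}^{m-1}\sqrt{m-a}\,e_ae_{a+1}^*\in\mathbb C^{m,m}$. Then
\begin{equation}\label{eq:Sm}
 I+S_mS_m^*-S_m^*S_m=m\,e_1e_1^* .
\end{equation}
The \emph{weighted Jordan block} of size $m$ at $z=(\alpha,\beta)$ is the pencil
\[
 J^{(k)}_{m,z}=(\bar\alpha\lambda+\bar\beta\mu)\,k^{-1/2}S_m-(\beta\lambda-\alpha\mu)I .
\]
It is a rotation of $\mu k^{-1/2}S_m-\lambda I$. We recognize the matrices $S_m$ by the ladder argument familiar from the harmonic oscillator.

\begin{lemma}\label{lem:rigid}
If a square matrix $S$ satisfies $S(I+SS^*-S^*S)=0$, then it is unitarily similar to a direct sum of matrices $S_m$. The number of summands with $m>j$ is the multiplicity of $j$ as an eigenvalue of $SS^*$.
\end{lemma}
\begin{proof}
With $Y=SS^*$, the hypothesis reads $YS=S(Y+I)$, or $YS^*=S^*(Y-I)$. Hence, for $y>0$, the matrix $y^{-1/2}S^*$ maps the eigenspace $V_y$ of $Y$ isometrically into $V_{y-1}$. Since $Y\succeq0$, all its eigenvalues are integers. Choose an orthonormal basis of the top eigenspace, map it down one level, complete it to an orthonormal basis there, and continue. The resulting basis consists of chains $v_1,\dots,v_m$ with $v_a\in V_{m-a}$, $S^*v_a=\sqrt{m-a}\,v_{a+1}$ for $a<m$, and $S^*v_m=0$.
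\end{proof}

\section{Iterated duals}
The iteration has a closed form in terms of a linear recurrence.

\begin{lemma}\label{lem:closed}
Suppose that $L_1$ is invertible, and let $A=L_0L_1^{-1}$. Define
\[
 G_0=I,\qquad G_k=G_{k-1}+AG_{k-1}A^*=\sum_{j=0}^k\binom kjA^jA^{*j}.
\]
If $F_j$ are square matrices with $F_jF_j^*=G_j$, then for $k\ge1$ the pencil $L^{(k)}$ is unitarily equivalent to $F_k^{-1}(\mu A-\lambda I)F_{k-1}$.
\end{lemma}
\begin{proof}
For $F_j=G_j^{1/2}$, both conditions defining an orthogonal dual hold at each step, by substitution. Any other $F_j$ differs from $G_j^{1/2}$ by a unitary factor on the right.
\end{proof}

The estimates that are uniform in $L$ come from a second recurrence. Let $K_i=L_i^{(k)}R_k^{-1}$, so that $K_0^*K_0+K_1^*K_1=I$.

\begin{lemma}\label{lem:channel}
For $k\ge0$,
\begin{equation}\label{eq:channel}
 \Sigma_{k+1}=(k+1)\sum_iK_iK_i^*-kI=\sum_iK_i\Sigma_kK_i^* .
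\end{equation}
Consequently $\tr\Sigma_k=N$ and $0\preceq\Sigma_k\preceq NI$ for all $k$.
\end{lemma}
\begin{proof}
Let $M=L^{(k+1)}$. The square matrix $\left[\begin{smallmatrix}K_0&M_1^*\\K_1&-M_0^*\end{smallmatrix}\right]$ has orthonormal columns, and therefore orthonormal rows. Thus
\begin{equation}\label{eq:cs}
 K_0K_0^*+M_1^*M_1=I,\qquad K_1K_1^*+M_0^*M_0=I .
\end{equation}
Adding gives $R_{k+1}^2=2I-\sum_iK_iK_i^*$, which is the first equality. The second follows from $k\sum_iK_iR_k^2K_i^*=k\sum_iL_i^{(k)}L_i^{(k)*}=kI$. Finally, $\Sigma_0=I$, and the map $H\mapsto\sum_iK_iHK_i^*$ preserves traces and positive semidefiniteness.
\end{proof}

For $k\ge1$ and a point $z$, we write
\[
 X_k(z)=k\,L^{(k)}(z)^*L^{(k)}(z).
\]

\begin{lemma}[Monotonicity]\label{lem:mono}
Fix $z$, and let $X_k=X_k(z)$.
\begin{enumerate}
\item $\Sigma_k=I+Y_k-X_k$, where $Y_k$ is Hermitian and has the same eigenvalues as $X_k$.
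\item For each $j$, the $j$th smallest eigenvalue of $X_k$ is nondecreasing in $k$.
\item For every $t>0$,
\[
 \sum_{k\ge1}\frac1{k+1}\tr\bigl(\Sigma_k\,tX_k(tI+X_k)^{-2}\bigr)\le N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Rotate $z$ to $(0,1)$, and let $Y_k=k(I-L_1^{(k)*}L_1^{(k)})$. Then $\Sigma_k=I+Y_k-X_k$. The matrix $Y_k$ has the same eigenvalues as $k(I-L_1^{(k)}L_1^{(k)*})=kL_0^{(k)}L_0^{(k)*}$, and hence as $X_k$.

By \eqref{eq:cs}, $Y_{k+1}=(k+1)K_0K_0^*$. So $X_{k+1}$ has the same eigenvalues as
\[
 (k+1)K_0^*K_0=\Theta^{-1/2}X_k\Theta^{-1/2},\qquad \Theta=\frac{k}{k+1}R_k^2=I-\frac{\Sigma_k}{k+1}.
\]
These are also the eigenvalues of $X_k^{1/2}\Theta^{-1}X_k^{1/2}\succeq X_k$, which proves Part~2.

For Part~3, let $\phi_k=\tr X_k(tI+X_k)^{-1}\in[0,N]$. The formula above gives $\phi_{k+1}=\tr X_k(X_k+t\Theta)^{-1}$. Whenever $H$ and $H-E$ are positive definite, $(H-E)^{-1}\succeq H^{-1}+H^{-1}EH^{-1}$. Taking $H=X_k+tI$ and $E=t\Sigma_k/(k+1)$, we find that $\phi_{k+1}-\phi_k$ is at least the $k$th term of the series.
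\end{proof}

We also need to know that, on average, $\Sigma_k$ does not couple small and very large eigenvalues of $X_k(z)$.

\begin{lemma}\label{lem:comm}
There are numbers $c_k\ge0$ such that $\sum_{k\ge k_0}c_k/k\le2N^3/k_0$ for each integer $k_0\ge1$, and such that for all $k\ge1$, all $z$ and all vectors $v$,
\[
 \bigl\|X_k(z)^{1/2}\Sigma_kv\bigr\|\le N\bigl\|X_k(z)^{1/2}v\bigr\|+\sqrt{2kc_k}\,\norm v .
\]
\end{lemma}
\begin{proof}
Let $c_k=\sum_i\norm{K_i\Sigma_k-\Sigma_{k+1}K_i}_F^2$, which is invariant under rotations. Expanding and using both equalities in \eqref{eq:channel}, we get
\[
 c_k=\tr\Sigma_k^2-2\tr\Sigma_{k+1}^2+\frac{\tr\bigl(\Sigma_{k+1}^2(kI+\Sigma_{k+1})\bigr)}{k+1}
 \le\tr\Sigma_k^2-\tr\Sigma_{k+1}^2+\frac{N^3}{k+1}.
\]
Summation by parts gives $\sum_{k\ge k_0}c_k/k\le(N^2+N^3)/k_0$.

Now rotate $z$ to $(0,1)$, and let $T=\sqrt k\,L_0^{(k)}$, so that $X_k(z)=T^*T$. Since $R_k$ commutes with $\Sigma_k$,
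\[
 T\Sigma_k-\Sigma_{k+1}T=(K_0\Sigma_k-\Sigma_{k+1}K_0)\sqrt k\,R_k .
\]
The right-hand side has norm at most $\sqrt{(k+1)c_k}$, and $\norm{\Sigma_{k+1}}\le N$.
\end{proof}

\section{Departure from normality}
Let $z_1,\dots,z_N$ be the eigenvalues of $L$, repeated by multiplicity and in any order. By a unitary equivalence we can put $L^{(k)}$ in generalized Schur form $D+U$. Here $D$ is a diagonal pencil with the eigenvalues in that order, and $U$ is strictly upper triangular. Write $u_{ab}^2=\abs{(U_0)_{ab}}^2+\abs{(U_1)_{ab}}^2$.

\begin{theorem}\label{thm:normal}
For every regular pencil, every $k\ge1$ and every Schur form of $L^{(k)}$,
\[
 -\frac{N-1}{k}I\preceq R_k^2-I\preceq\frac1kI,\qquad \sum_{a<b}u_{ab}^2\le\frac{N(N-1)}{2k}.
\]
In particular, $L^{(k)}$ is within $\sqrt{N(N-1)/(2k)}$ of a normal pencil with the same eigenvalues. If $N\ge2$ and $k\ge N-1$, none of the three displayed bounds can be improved.
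\end{theorem}
\begin{proof}
The first two bounds follow from $R_k^2-I=(I-\Sigma_k)/k$. Next, the last $N-j$ columns of the two coefficients have total squared norm at most $(N-j)(1+1/k)$. These columns contain all nonzero entries of the last $N-j$ rows, whose total squared norm is $N-j$. Hence
\begin{equation}\label{eq:cut}
 k\sum_{a\le j<b}u_{ab}^2\le N-j\qquad(1\le j<N).
\end{equation}
Summing over $j$ gives the third bound.

For sharpness, take $L_1=I$ and $L_0=t\sum_ae_ae_{a+1}^*$. Then $G_k$ is diagonal, with entries $\sum_{j\le N-a}\binom kjt^{2j}$. Let $t\to\infty$ in Lemma~\ref{lem:closed}. For $k\ge N-1$ we obtain
\[
 L_0^{(k)}\to k^{-1/2}S_N,\qquad L_1^{(k)}\to(I-S_NS_N^*/k)^{1/2}.
\]
So $\sum u_{ab}^2\to N(N-1)/(2k)$, and $\Sigma_k\to Ne_1e_1^*$ by \eqref{eq:Sm}.
\end{proof}

\begin{corollary}\label{cor:schur}
Let $k\ge1$ and let $L^{(k)}$ be in Schur form. Then $e_a^*X_k(z_a)e_a\le N$ for each $a$. For every $z$, the matrix $\sqrt k\,L^{(k)}(z)$ is within $2N$ of a diagonal matrix whose entries have moduli $\sqrt k\,\chi(z,z_b)$.
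\end{corollary}
\begin{proof}
By \eqref{eq:cut}, every row and every column of the array $(ku_{ab}^2)$ has sum at most $N$. Since $D(z_a)e_a=0$, the first claim follows. Also, $\abs{D(z)_{bb}}=d_b\,\chi(z,z_b)$ with $d_b^2=1-\sum_cu_{bc}^2$, so $0\le\sqrt k(1-d_b)\le\sqrt N$. Finally, $\sqrt k\norm{U(z)}\le N$.
\end{proof}

\section{Recovery of the Jordan structure}
\begin{theorem}\label{thm:limit}
Let $L$ be regular, with Jordan blocks of sizes $m_1,\dots,m_s$ at the points $\zeta_1,\dots,\zeta_s$, not necessarily distinct. As $k\to\infty$, the pencil $L^{(k)}$ is unitarily equivalent to
\[
 J^{(k)}_{m_1,\zeta_1}\oplus\dots\oplus J^{(k)}_{m_s,\zeta_s}+O(1/k).
\]
The eigenvalues of $\Sigma_k$, suitably ordered, are $m_1,\dots,m_s,0,\dots,0$ up to $O(k^{-1/2})$. The implied constants depend on $L$.
\end{theorem}
\begin{proof}
\emph{One eigenvalue.} After a rotation, $L_1$ is invertible and $A=L_0L_1^{-1}$ is nilpotent. Let $P_j$ be the orthogonal projector onto $V_j=\im A^j\ominus\im A^{j+1}$. Then $\dim V_j$ is the number of blocks of size greater than $j$. We have $A=\sum_{i>j}P_iAP_j$, and $\hat A=\sum_jP_{j+1}AP_j$ maps $V_j$ onto $V_{j+1}$. With $E_k=\sum_jk^{j/2}P_j$,
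\[
 \sqrt k\,E_k^{-1}AE_k=\hat A+O(k^{-1/2}),\qquad E_k^{-2}=P_0+O(1/k).
\]
Inserting these in the binomial formula of Lemma~\ref{lem:closed} gives
\[
 E_k^{-1}G_{k-1}E_k^{-1}=H+O(k^{-1/2}),\qquad H=\sum_j\frac1{j!}\hat A^jP_0\hat A^{*j}.
\]
The $j$th term of $H$ is positive definite on $V_j$ and vanishes on $V_j^\perp$. Thus $G_{k-1}$ has a factor $F_{k-1}=E_k\bigl(H^{1/2}+O(k^{-1/2})\bigr)$, and $B=F_{k-1}^{-1}AF_{k-1}$ satisfies
\[
 \sqrt k\,B=S+O(k^{-1/2}),\qquad S=H^{-1/2}\hat AH^{1/2}.
\]
Now $SV_j\subseteq V_{j+1}$, and $SS^*=\sum_jjP_j$ by the definition of $H$. Hence $(SS^*)S=S(SS^*+I)$. By Lemma~\ref{lem:rigid}, $S$ is unitarily similar to $\bigoplus_jS_{m_j}$.

Taking $F_k=F_{k-1}(I+BB^*)^{1/2}$, we see that $L^{(k)}$ is unitarily equivalent to
\[
 (I+BB^*)^{-1/2}(\mu B-\lambda I)=\mu k^{-1/2}S-\lambda I+O(1/k).
\]
For this representative,
\[
 \Sigma_k=I+kBB^*(I+BB^*)^{-1}-kB^*(I+BB^*)^{-1}B=I+SS^*-S^*S+O(k^{-1/2}),
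\]
and \eqref{eq:Sm} gives the eigenvalues.

\emph{Several eigenvalues.} Make $L_1$ invertible, and write $A=W\diag(A_1,\dots,A_r)W^{-1}$, where $A_a$ has the single eigenvalue $\xi_a$ and the $\xi_a$ are distinct. The blocks of $W^{-1}G_kW^{-*}$ satisfy $G_k^{ab}=G_{k-1}^{ab}+A_aG_{k-1}^{ab}A_b^*$. This linear recurrence has the single eigenvalue $1+\xi_a\bar\xi_b$, so
\[
 \norm{G_k^{ab}}=O\bigl((\abs{1+\xi_a\bar\xi_b}+\eta)^k\bigr)\quad\text{for every }\eta>0.
\]
For the diagonal blocks we use the identity
\[
 (1+\abs{\xi_a}^2)(G+A_aGA_a^*)=(I+\bar\xi_aA_a)G(I+\bar\xi_aA_a)^*+(A_a-\xi_aI)G(A_a-\xi_aI)^*.
\]
Dropping its last term and iterating gives $G_k^{aa}\succeq c\,(1+\abs{\xi_a}^2-\eta)^kI$ for every small $\eta>0$, with some $c=c(\eta)>0$.

For $a\ne b$ we have $\abs{1+\xi_a\bar\xi_b}^2<(1+\abs{\xi_a}^2)(1+\abs{\xi_b}^2)$. Hence, for some $\rho<1$, the matrix $G_k$ has a factor
\[
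 F_k=W\Bigl(\bigoplus_a(G_k^{aa})^{1/2}\Bigr)\bigl(I+O(\rho^k)\bigr).
\]
By Lemma~\ref{lem:closed}, up to unitary equivalence and an error $O(\rho^k)$, the pencil $L^{(k)}$ is the direct sum of the $k$th iterates of the pencils $(G_0^{aa})^{-1/2}(\mu A_a-\lambda I)$. The corresponding error in $\Sigma_k$ is $O(k\rho^k)$. The first case applies to each summand.
\end{proof}

Together with Lemma~\ref{lem:mono}, the theorem assigns the blocks to their eigenvalues.

\begin{corollary}
For each $z$, the ordered eigenvalues of $X_k(z)$ are nondecreasing in $k$. Each Jordan block of size $m$ at $z$ contributes the limits $0,1,\dots,m-1$, and the remaining eigenvalues tend to infinity.
\end{corollary}

\section{Jordan structure at almost every scale}
We now turn to the statements that are uniform in $L$. The plan is to show that a bounded monotone quantity must be nearly stationary at most scales, and that near stationarity forces a rigid shape. This general idea is borrowed from quantitative differentiation \cite{Che12}.

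Let $\delta_k$ be the maximum of $\dist(\sigma,\mathbb Z)$ over the eigenvalues $\sigma$ of $\Sigma_k$.

\begin{theorem}\label{thm:integer}
There is an absolute constant $C$ such that every regular $N\times N$ pencil satisfies
\[
 \sum_{k\ge1}\frac{\delta_k^2}{k}\le CN^4\log(2N).
\]
\end{theorem}

For instance, only $O(\varepsilon^{-2}N^4\log(2N))$ of the ranges $2^j\le k<2^{j+1}$ can have $\delta_k>\varepsilon$ for at least half of their steps.

We first define two measures of how far a step is from stationary. Let $\Lambda=16N^2$. Given $k\ge1$ and $z$, let $P,P',P''$ be the spectral projectors of $X=X_k(z)$ for the intervals $[0,\frac12]$, $(\frac12,\Lambda]$ and $(\Lambda,\infty)$. Let $\omega$ be the smallest eigenvalue of $X$ above $\Lambda$, or $\infty$ if there is none. Set
\[
 p_k(z)=\tr(\Sigma_kXP)+\tr(\Sigma_kP'),\qquad q_k(z)=\frac{N^2+kc_k}{\omega}.
\]

\begin{lemma}\label{lem:sum}
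For every $z$,
\[
 \sum_{k\ge1}\frac{p_k(z)}k\le9N(1+\log_2\Lambda),\qquad \sum_{k\ge1}\frac{q_k(z)}k\le3N^2 .
\]
\end{lemma}
\begin{proof}
We have $p_k(z)=\tr\Sigma_kh(X)$, where $h(x)$ equals $x$, $1$ and $0$ on the three intervals. Let $t$ run over the powers $1,2,4,\dots$ not exceeding $\Lambda$. Then $h(x)\le\frac92\sum_ttx/(t+x)^2$: use the term $t=1$ if $x\le1$, and the term with $t\le x<2t$ if $1<x\le\Lambda$. The first bound follows from Part~3 of Lemma~\ref{lem:mono} and $1/k\le2/(k+1)$.

Write $\chi_b=\chi(z,z_b)$. If $\omega<\infty$, Corollary~\ref{cor:schur} and Weyl's inequality give an index $b$ with $\abs{\sqrt\omega-\sqrt k\chi_b}\le2N$. Since $\sqrt\omega>4N$, this implies $4N^2<k\chi_b^2\le\frac94\omega$. By Lemma~\ref{lem:comm},
\[
 \sum_k\frac{q_k(z)}k\le\frac94\sum_{b:\chi_b>0}\frac1{\chi_b^2}\sum_{k>4N^2/\chi_b^2}\Bigl(\frac{N^2}{k^2}+\frac{c_k}k\Bigr)
 \le\frac94\,N\,\frac{2N^2+2N^3}{4N^2}\le3N^2.\qedhere
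\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Fix $k$, put $L^{(k)}$ in Schur form, and let $v$ be a unit eigenvector of $\Sigma=\Sigma_k$ with eigenvalue $\sigma$. Choose $a$ with $\abs{e_a^*v}\ge N^{-1/2}$. We use the notation above at the point $z=z_a$, and write $p=p_k(z_a)$, $q=q_k(z_a)$ and $\Sigma=I+Y-X$. We claim that
\begin{equation}\label{eq:claim}
 \dist(\sigma,\mathbb Z)^2\le C'(N^2p+Nq)
\end{equation}
for an absolute constant $C'$. The theorem follows by summing Lemma~\ref{lem:sum} over the $N$ points $z_a$. In proving \eqref{eq:claim} we may assume $Np\le\frac14$, since otherwise it is trivial.

\emph{The eigenvalues of $X$ in $[0,\Lambda]$ are nearly integers.} Let $Xu=xu$ with $\norm u=1$. Then $\Sigma u=(Y-(x-1)I)u$. If $x\le\frac12$, then $u^*\Sigma u\ge\frac12$, and so $x\le2p$. Thus
\begin{equation}\label{eq:XP}
 \norm{XP}\le2p .
\end{equation}
If $\frac12<x\le\Lambda$, then $\norm{\Sigma u}^2\le Nu^*\Sigma u\le Np\le\frac14$. Hence $Y$, and therefore $X$, has an eigenvalue $x'$ with $\abs{x'-(x-1)}\le\norm{\Sigma u}\le\frac12$.

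Repeating this step gives a strictly decreasing sequence of eigenvalues of $X$ that ends in $[0,\frac12]$. The eigenvectors used along the way are orthonormal and lie in $\im P'$. By the Cauchy--Schwarz inequality, the errors add up to at most $\sqrt N\sqrt{N\tr(\Sigma P')}\le N\sqrt p$. Therefore
\begin{equation}\label{eq:ladder}
 \dist(x,\mathbb Z)\le N\sqrt p+2p\quad\text{for every eigenvalue $x\le\Lambda$ of $X$.}
\end{equation}

\emph{$\Sigma$ nearly commutes with $P$.} We have $\norm{P'\Sigma}^2\le N\tr(\Sigma P')\le Np$. By Lemma~\ref{lem:comm},
\[
 \norm{P''\Sigma P}\le\omega^{-1/2}\bigl\|X^{1/2}\Sigma P\bigr\|\le\omega^{-1/2}\bigl(N+\sqrt{2kc_k}\bigr)\le\sqrt{3q}.
\]
Consequently
\begin{equation}\label{eq:commP}
 \norm{\Sigma P-P\Sigma}=\norm{(I-P)\Sigma P}\le\sqrt{Np+3q}.
\end{equation}

\emph{Conclusion.} Corollary~\ref{cor:schur} gives $\norm{P''e_a}\le\sqrt{N/\Lambda}=1/(4\sqrt N)$. Hence
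\[
 \norm{Pv}+\norm{P'v}\ge\abs{e_a^*(I-P'')v}\ge\frac3{4\sqrt N}.
\]
Suppose first that $\norm{P'v}\ge1/(4\sqrt N)$. From $\Sigma\succeq\sigma vv^*$ we get $\sigma\norm{P'v}^2\le p$. Thus $\dist(\sigma,\mathbb Z)^2\le\sigma/2\le8Np$.

Otherwise $\norm{Pv}\ge1/(2\sqrt N)$. In this case we use
\[
 (Y-(\sigma-1)I)Pv=(\Sigma P-P\Sigma)v+XPv .
\]
By \eqref{eq:XP} and \eqref{eq:commP}, $Y$ has an eigenvalue $x$ with
\[
 \abs{x-(\sigma-1)}\le\theta:=2\sqrt N\sqrt{Np+3q}+2p .
\]
If $\theta\ge\frac12$, then $\dist(\sigma,\mathbb Z)\le\theta$ trivially. If not, then $x\le N\le\Lambda$, and \eqref{eq:ladder} gives $\dist(\sigma,\mathbb Z)\le\theta+N\sqrt p+2p$. Since $p\le\sqrt p$, this proves \eqref{eq:claim}.
\end{proof}

The next theorem says what the integers mean.

\begin{theorem}\label{thm:structure}
For every $N$ and $\varepsilon>0$ there is a constant $C(N,\varepsilon)$ with the following property. For each regular $N\times N$ pencil $L$ there is a set $\mathcal K$ of positive integers with $\sum_{k\in\mathcal K}1/k\le C(N,\varepsilon)$, such that each positive integer $k\notin\mathcal K$ admits a partition $N=m_1+\dots+m_s$ and eigenvalues $\zeta_1,\dots,\zeta_s$ of $L$ for which:
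\begin{enumerate}
\item $L^{(k)}$ is unitarily equivalent to a pencil within $\varepsilon/\sqrt k$ of $\bigoplus_jJ^{(k)}_{m_j,\zeta_j}$;
\item the eigenvalues of $\Sigma_k$, suitably ordered, are within $\varepsilon$ of $m_1,\dots,m_s,0,\dots,0$.
\end{enumerate}
\end{theorem}

The partition depends on $k$. It describes $L^{(k)}$ at resolution $k^{-1/2}$, and need not be the Jordan structure of $L$. The proof uses compactness and gives no explicit value of $C(N,\varepsilon)$.

\begin{proof}
Call a step $k$ \emph{$\eta$-good} if $k\ge1/\eta$ and $p_k(z_a)+q_k(z_a)\le\eta$ for all $a$. By Lemma~\ref{lem:sum}, the remaining steps have harmonic sum bounded in terms of $N$ and $\eta$. It is enough to show that, for some $\eta=\eta(N,\varepsilon)$, every $\eta$-good step satisfies 1 and~2.

If this is false, there is a sequence of pencils and of $\eta$-good steps $k$, with $\eta\to0$, each violating the conclusion. All limits below are taken along this sequence, and we drop the superscript $(k)$. After passing to a subsequence, each $\sqrt k\,\chi(z_a,z_b)$ is bounded or tends to infinity. Boundedness is an equivalence relation on the indices, and we call its classes \emph{clusters}. Take a Schur form in which each cluster is contiguous.

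\emph{The clusters decouple.} Rotate an eigenvalue of the first cluster to $(0,1)$, and separate this cluster from the rest:
\[
 L_i=\m{L_i'&B_i\\0&L_i''}.
\]
Theorem~\ref{thm:normal} gives $B_i=O(k^{-1/2})$. Corollary~\ref{cor:schur} gives $L_0'=O(k^{-1/2})$, $(L_1')^{-1}=O(1)$ and $(L_0'')^{-1}=o(\sqrt k)$.

Since $R_k^2=I+O(1/k)$, we have $L_0'^*B_0+L_1'^*B_1=O(1/k)$, and so $B_1=O(1/k)$. Orthogonality of the rows gives $B_0L_0''^*=-B_1L_1''^*$, and so $B_0=o(k^{-1/2})$. The trailing pencil again satisfies $\sum_iL_i''L_i''^*=I$ and $\sum_iL_i''^*L_i''=I+O(1/k)$, so the argument can be repeated. Thus $L^{(k)}$ is block diagonal, with one block per cluster, up to $o(k^{-1/2})$.

\emph{Each block converges after rescaling.} Fix a cluster, with diagonal block $L'$ and coordinate projector $Q$. Rotate one of its eigenvalues $z$ to $(0,1)$. Multiply its rows by a unitary matrix so that $L_1'\succeq0$. The matrices $\sqrt k\,L_0'$ are bounded, and we may assume that they converge to a matrix $S$. From $\sum_iL_i'L_i'^*=I+o(1/k)$ we obtain $k(I-L_1'^2)\to SS^*$. Hence
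\begin{equation}\label{eq:block}
 L'=\mu k^{-1/2}S-\lambda I+o(k^{-1/2}),
\end{equation}
and the corresponding diagonal block of $\Sigma_k$ tends to $\Sigma'=I+SS^*-S^*S\succeq0$.

\emph{The limit is rigid.} Let $X=X_k(z)$ and $\Pi=(I+X)^{-1}$. The map $T\mapsto(I+T^*T)^{-1}$ is globally Lipschitz, as one sees by factoring $I+H^2=(I+iH)(I-iH)$ for $H=\left[\begin{smallmatrix}0&T^*\\T&0\end{smallmatrix}\right]$. The matrix $\sqrt k\,L_0$ is block diagonal up to $o(1)$, and the singular values of its other diagonal blocks tend to infinity. Therefore $\Pi\to(I+S^*S)^{-1}\oplus0$, where the first summand acts on $\im Q$. On the other hand,
\[
 \tr\bigl(\Sigma_k(\Pi-\Pi^2)\bigr)=\tr\bigl(\Sigma_kX(I+X)^{-2}\bigr)\le p_k(z)+q_k(z)\to0 .
\]
So $\tr\bigl(\Sigma'S^*S(I+S^*S)^{-2}\bigr)=0$, which forces $S\Sigma'=0$. By Lemma~\ref{lem:rigid}, $S$ is unitarily similar to a direct sum of matrices $S_m$. With \eqref{eq:block}, this gives conclusion~1 far enough along the sequence.

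It remains to control the off-diagonal blocks of $\Sigma_k$. Since $q_k(z)\to0$, we have $\omega\to\infty$. The eigenvalues of $\Pi$ are at least $1/(1+\Lambda)$ on $\im(I-P'')$ and at most $1/\omega$ on $\im P''$. Hence $I-P''\to Q$. By Lemma~\ref{lem:comm},
\[
 \norm{P''\Sigma_k(I-P'')}\le\omega^{-1/2}\bigl(N\sqrt\Lambda+\sqrt{2kc_k}\bigr)\to0 .
\]
Thus $\Sigma_k$ is asymptotically block diagonal, and \eqref{eq:Sm} gives conclusion~2 with the same partition. This is a contradiction.
\end{proof}

\section{Relationship with other iterations}
\subsection{Operator Sinkhorn scaling}
The Sinkhorn iteration \cite{Gur04,GarGOW20} alternately orthonormalizes the rows of $\m{L_0&L_1}$ and the columns of $\left[\begin{smallmatrix}L_0\\L_1\end{smallmatrix}\right]$. It has no analogue of Theorem~\ref{thm:normal}. Consider the singular pencil with
\[
 L_0=\m{2^{-1/2}&0&0\\0&0&1\\0&0&0},\qquad L_1=\m{0&2^{-1/2}&0\\0&0&0\\0&0&1}.
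\]
Its rows are orthonormal, and $\sum_iL_i^*L_i=\diag(\frac12,\frac12,2)$. A column step followed by a row step returns the same pencil, and both steps are continuous along this cycle.

Regular pencils are dense. So for every $k$ there is a regular $3\times3$ pencil that still has $\norm{\sum_iL_i^*L_i-I}>0.9$ after $k$ Sinkhorn rounds. After $k$ orthogonal duals, this quantity is at most $2/k$ for every regular $3\times3$ pencil.

\subsection{Matrix flows and quotient modules}
In terms of $A=L_0L_1^{-1}$, one orthogonal dual is the similarity
\[
 A\mapsto(I+AA^*)^{-1/2}A(I+AA^*)^{1/2}.
\]
For small $A$ this is approximately an Euler step for $\dot A=-\frac12[AA^*,A]$, which belongs to Izumi's family. The decay $t^{-1/2}$ of the Haagerup flow on a $2\times2$ Jordan block \cite[Example~3.8]{Izu26} corresponds to the scale $k^{-1/2}$ here.

The binomial weights in Lemma~\ref{lem:closed} are those of the Drury--Arveson space in two variables. In that language, $\Sigma_k\succeq0$ reflects Arveson's commutator identity for the shift \cite{Arv98}, and decay of commutators with the degree is the subject of essential normality \cite{GuoW08,BruD26}. We therefore claim no novelty for this positivity by itself. Theorems~\ref{thm:limit}, \ref{thm:integer} and~\ref{thm:structure} concern the finer question of which values the rescaled defect takes.

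\section{Conditioning}
If $L$ is a strong linearization of a regular matrix polynomial, such as the QR-based one in \cite{Pol11}, then so is every $L^{(k)}$. Suppose that the eigenvalues $z_a=(\lambda_a,\mu_a)$ are distinct. For $k\ge1$, let $x,y$ be right and left eigenvectors of $L^{(k)}$ at $z_a$, and define
\[
 \kappa_k(z_a)=\frac{\norm x\norm y}{\bigl|y^*\bigl(\bar\mu_aL_1^{(k)}+\bar\lambda_aL_0^{(k)}\bigr)x\bigr|}.
\]
This is the chordal condition number for perturbations of $\m{L_0^{(k)}&L_1^{(k)}}$, a matrix of norm one. It is an upper bound for the condition number used in \cite{Pol11}. Let $Z_{ab}=\lambda_a\bar\lambda_b+\mu_a\bar\mu_b$, and let $\circ$ denote the entrywise product.

\begin{theorem}
Let $L$ be regular with distinct eigenvalues. Then $\kappa_{k+1}(z_a)\le\kappa_k(z_a)$ for all $a$ and all $k\ge1$. For $k\ge N$,
\[
 \kappa_k(z_a)^2\le\bigl((Z^{\circ(k-1)})^{-1}\bigr)_{aa},
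\]
and the right-hand side is the supremum over all regular pencils with these eigenvalues. If the eigenvalues are at chordal distance at least $\gamma$ from one another, then $\kappa_k(z_a)\le\sqrt2$ for all $k\ge1+2\gamma^{-2}\log(2N)$.
\end{theorem}
\begin{proof}
Make $L_1$ invertible, choose the phases so that $\mu_a>0$, and set $\xi_a=\lambda_a/\mu_a$. Let $y_a$ and $x_a$ be left and right eigenvectors of $A$ with $y_a^*x_a=1$. Then $y_a^*G_ky_b=(1+\xi_a\bar\xi_b)^ky_a^*y_b$. Scaled to have unit diagonal, this Gram matrix is $\Gamma_k=\Gamma_0\circ Z^{\circ k}$. Using $x=G_{k-1}^{-1/2}x_a$ and $y=G_k^{1/2}y_a$ in Lemma~\ref{lem:closed}, we get
\[
 \kappa_k(z_a)^2=(y_a^*G_{k-1}y_a)(x_a^*G_{k-1}^{-1}x_a)=(\Gamma_{k-1}^{-1})_{aa}.
\]
For positive definite $\Gamma$, the number $1/(\Gamma^{-1})_{aa}$ is the largest $t$ such that $\Gamma\succeq te_ae_a^*$. By Schur's product theorem, this inequality survives entrywise multiplication by a positive semidefinite matrix with unit diagonal. Multiplying $\Gamma_{k-1}$ by $Z$ gives the monotonicity. Multiplying $Z^{\circ(k-1)}$ by $\Gamma_0$ gives the upper bound; here $Z^{\circ(k-1)}$ is invertible for $k\ge N$ by a Vandermonde argument.

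The bound is the supremum because $\Gamma_0$ can be arbitrarily close to the all-ones matrix. Finally, $\abs{Z_{ab}}^2\le1-\gamma^2$ for $a\ne b$. So Gershgorin's theorem gives $\Gamma_{k-1}\succeq\frac12I$ in the stated range of $k$.
\end{proof}

This statement concerns the exact iterates. An error already present in $L$, or made in an early step, is not undone by later steps.

\section{Examples}
\begin{example}[Changes of structure]
Let $L_1=I$ and $L_0=\left[\begin{smallmatrix}0&\epsilon\\0&0\end{smallmatrix}\right]$, with $\epsilon>0$ small. Then $G_k=\diag(1+k\epsilon^2,1)$, and the eigenvalues of $\Sigma_k$ are
\[
 1\pm\frac{k\epsilon^2}{1+k\epsilon^2}.
\]
They are close to $(1,1)$ for $k\ll\epsilon^{-2}$ and close to $(2,0)$ for $k\gg\epsilon^{-2}$. The transition has bounded length on a logarithmic scale, but it can occur arbitrarily late.

Now replace the $(1,1)$ entry of $L_0$ by a small $\eta\ne0$. By continuity, the eigenvalues of $\Sigma_k$ stay close to the same curves for as many steps as we wish, provided that $\eta$ is small enough. By Theorem~\ref{thm:limit}, they eventually return to $(1,1)$. The iteration thus reports the nearby Jordan block over a long range of scales before it separates the two eigenvalues.
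\end{example}

\begin{example}[Dependence on the size]
Take the direct sum of $\lfloor N/2\rfloor$ of the nilpotent examples above, with $\epsilon^2=8^{-j}$ in the $j$th one, and add a $1\times1$ block if $N$ is odd. Then $\delta_k\ge\frac13$ on each of the disjoint ranges $8^j/2\le k\le2\cdot8^j$. Hence
\[
 \sum_k\frac{\delta_k^2}{k}\ge\frac{\log4}{9}\lfloor N/2\rfloor .
\]
The best constant in Theorem~\ref{thm:integer} therefore grows at least like $N$ and at most like $N^4\log N$. We have not determined its exact order.
\end{example}

\end{document}
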